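# A Short Primal Proof of Class Recovery in Sum-of-Norms Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the recovery theorem of Rahbar, Panahi, Haghir Chehreghani, Dubhashi and Krim for optimal transport with sum-of-norms regularization. The proof compares a transport plan with its block average, and the block average with the ideal plan. Three elementary inequalities then yield the block structure, exact recovery, the error bound and uniqueness, without dual variables or optimality conditions. They also determine the exact upper threshold on the regularization parameter. This threshold shows that one constant in the original statement needs a correction when the classes have unequal masses.

## 1 Introduction

Optimal transport (OT) couples two distributions at the least possible cost. When both distributions consist of classes, as in domain adaptation, a useful coupling should reveal the classes and match them correctly. Rahbar et al. (2023) proposed to achieve this with a sum-of-norms (SON) penalty on the rows and columns of the plan. Their main theorem says that, for tight and well-matched classes and a suitable penalty, the optimal plan is block diagonal.

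Their proof is a dual construction. It relaxes the marginal constraints, introduces three auxiliary programs at the level of classes, and selects dual potentials with a prescribed slack. It then builds a subgradient for every pair of rows and every pair of columns. Uniqueness takes a separate perturbation argument.

Our purpose is to replace this construction by a comparison of objective values. Averaging a plan over the blocks saves at least as much penalty as it adds transport cost. After averaging, the misplaced mass circulates along loops of classes. Each unit of this mass costs more in transport than it can save in penalty.

**Summary of contributions:**

i. We prove the deterministic recovery theorem (Theorem 3.2, here and in the original) from first principles. The whole proof is Section A.1.

ii. We deduce the geometric recovery theorem (Theorem 3.1) with explicit constants.

iii. We give an exact criterion for optimality of the ideal plan (Proposition 3.3), which justifies our corrections to the printed statement.

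iv. In Appendix B, we carry the argument over to unequal class sizes, general kernels and relaxed marginals.

### 1.1 Relation to Literature

The model, the recovery theorems and the notion of strong cyclical monotonicity used here are due to Rahbar et al. (2023). Theirs is the only earlier proof we know. Step 3 of our proof is their differentiation of the penalty at the ideal plan, written as a Cauchy–Schwarz inequality. Step 2 uses the classical decomposition of a circulation into cycles (Ahuja et al., 1993), which we reprove.

**Regularized OT:** The work closest in method is Samberg et al. (2026). For a quadratic Laplacian penalty whose graphs have the classes as connected components, they compare the optimal plan with its row and column averages and bound its distance from them. Our Step 1 makes the same kind of comparison. With SON it gives exact block structure, even when the cost is not block constant and the penalty carries no class information. Symmetry has also been used to reduce OT problems with exactly invariant costs (Takeda et al., 2024). Maunu (2025) proves block recovery for a nuclear-norm penalty under an equidistance assumption inside matched clusters.

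**SON clustering:** The penalty comes from convex clustering (Hocking et al., 2011; Lindsten et al., 2011). There, Panahi et al. (2017) and Sun et al. (2021) establish recovery through optimality conditions, and Dunlap and Mourrat (2024) characterize the clusters exactly. Treating fusion inside clusters apart from separation between clusters is standard in this literature. The measure of kernel variation in Appendix B is taken from Sun et al. (2021).

## 2 Problem Formulation and SON-regularized Optimal Transport

### 2.1 Problem Formulation

Each domain contains $n=Km$ points in $K\ge2$ classes of size $m$. We number the points so that one partition $C_1,\dots,C_K$ of $[n]$ describes both domains, with source class $\alpha$ associated to target class $\alpha$. We write $i\sim k$ when $i$ and $k$ lie in the same class. Class $\alpha$ has mass $\omega_\alpha>0$, and $\mu_i=\nu_i=\omega_\alpha/m$ for $i\in C_\alpha$.

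A *plan* is a nonnegative $n\times n$ matrix $X$ with row sums $\mu$ and column sums $\nu$. The cost matrix is $D$. The rows and columns of $X$ are denoted by $x_i$ and $x^j$, and likewise for other matrices. Norms are Euclidean unless marked otherwise.

The *block masses* and the *misplaced mass* of $X$ are
$$
Y_{\alpha\beta}=\sum_{i\in C_\alpha,\,j\in C_\beta}X_{ij},\qquad \operatorname{off}(X)=\sum_{\alpha\ne\beta}Y_{\alpha\beta}.
$$
The *block average* $\bar X$ equals $Y_{\alpha\beta}/m^2$ on $C_\alpha\times C_\beta$. The *ideal plan* $X^0$ equals $\omega_\alpha/m^2$ on $C_\alpha\times C_\alpha$ and vanishes elsewhere. The mean of $D$ over $C_\alpha\times C_\beta$ is denoted by $\bar D_{\alpha\beta}$.

### 2.2 Optimal Transport with SON

A *solution* is a plan minimizing
$$
F(X)=\langle D,X\rangle+\lambda\,\Omega(X),\qquad
\Omega(X)=\sum_{i<k}R_{ik}\|x_i-x_k\|+\sum_{i<k}S_{ik}\|x^i-x^k\|, \tag{2.1}
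$$
where $\lambda>0$. Solutions exist by compactness.

Outside Appendix B, we take $S_{ik}=1$ everywhere, $R_{ik}=1$ for $i\sim k$, and $R_{ik}=R\in\{0,1\}$ for $i\not\sim k$. Thus $R=1$ uses no class information, while $R=0$ uses the source labels.

## 3 Main Theoretical Results

**Geometric threshold:** We begin with classes concentrated around centers $\theta^s_\alpha,\theta^t_\alpha\in\mathbb R^p$. Put
$$
D_*=\min_{\alpha\ne\beta}\|\theta^s_\alpha-\theta^t_\beta\|,\qquad
d_*=\max_\alpha\|\theta^s_\alpha-\theta^t_\alpha\|,\qquad
E=\max_{\alpha,\beta}\|\theta^s_\alpha-\theta^t_\beta\|.
$$

**Theorem 3.1.** *Let $\sigma>0$.*

1. *Suppose that the cost is the Euclidean distance and every point lies within $\sigma$ of its center. If $D_*-d_*\ge10K^{3/2}\sigma$, then $X^0$ is the unique solution for a suitable $\lambda$.*
2. *Suppose that the cost is the squared Euclidean distance and the points are independent Gaussians about their centers, with covariance $\sigma^2I_p$. Let $u=15\log n$. If*
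$$
D_*^2-d_*^2\ge20K^{3/2}\sigma\left(E\sqrt u+\sigma\sqrt{pu}+\sigma u\right),
$$
*then, for a suitable $\lambda$, the plan $X^0$ is the unique solution with probability greater than $1-n^{-10}$.*

The proof is in Section A.2. Part 1 implies the original part 1 with $C=10$. The original part 2 assumes
$$
D_*^2-d_*^2\ge CK^{3/2}\omega\sqrt{(E+\omega)^2+1}\,\log(nK)
$$
for variance $\omega^2$. This implies our condition with $C=600$ if $\omega^2=p\sigma^2$ is the total variance, and with $C=600\sqrt p$ if $\omega=\sigma$. In the second reading, some dependence on $p$ is unavoidable (Section A.3).

**Deterministic guarantee:** The general result measures the quality of the association along loops. A *simple loop* is a directed cycle $\Gamma$ through $|\Gamma|\ge2$ distinct classes.

**Definition 1.** For $\delta\ge0$, the matrix $\bar D$ is *$\delta$-strongly cyclically monotone* if every simple loop satisfies
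$$
\sum_{(\alpha,\beta)\in\Gamma}(\bar D_{\alpha\beta}-\bar D_{\alpha\alpha})>|\Gamma|\,\delta .
$$

The spread of the classes is measured by
$$
\Delta=\frac1{\sqrt n}\max_{i\sim k}\max\left\{\|d_i-d_k\|,\|d^i-d^k\|\right\},\qquad \lambda_0=\Delta\sqrt{K/m}.
$$
The masses enter through
$$
c_{\alpha\beta}=\frac{\omega_\alpha}{\sqrt{\omega_\alpha^2+\omega_\beta^2}},\qquad t_\alpha=\sum_{\gamma\ne\alpha}c_{\alpha\gamma},
$$
$$
L_{\alpha\beta}=R(t_\alpha+c_{\beta\alpha})+t_\beta+c_{\alpha\beta},\qquad \Lambda=\min_{\alpha\ne\beta}\frac1{L_{\alpha\beta}}.
$$
We always have $\Lambda\ge1/(2K)$. For equal masses, $\Lambda=\sqrt2/((1+R)K)$.

**Theorem 3.2.** *Let $\bar D$ be $\delta$-strongly cyclically monotone and let $\lambda\ge\lambda_0$. Then the block average of every solution is a solution. If $\lambda>\lambda_0$, every solution is itself constant on blocks. Moreover:*

1. *If $\lambda\sqrt m\le\Lambda\delta$, then $X^0$ is a solution and every solution has $\operatorname{off}(X)=0$. If also $\lambda>\lambda_0$, then $X^0$ is the only solution.*
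2. *Without any upper bound on $\lambda$, every solution satisfies*
$$
\delta\operatorname{off}(X)\le\lambda(1+R)\sqrt m\sum_{\alpha<\beta}\sqrt{\omega_\alpha^2+\omega_\beta^2}.
$$

The proof is in Section A.1. The range in part 1 is the original $\Delta\sqrt K\le\lambda\sqrt m\le\Lambda\delta$, and uniqueness needs strictness only on the left. Part 2 is stronger than the printed bound, which controls the sum of the off-diagonal block values, that is, $\operatorname{off}(X)/m^2$.

The same proof locates the upper threshold exactly.

**Proposition 3.3.** *Let $\lambda\ge\lambda_0$. Then $X^0$ is a solution if and only if every simple loop satisfies*
$$
\sum_{(\alpha,\beta)\in\Gamma}\left(\bar D_{\alpha\beta}-\bar D_{\alpha\alpha}-\lambda\sqrt m\,L_{\alpha\beta}\right)\ge0. \tag{3.1}
$$

**Relation to the printed statement:** In the notation of Rahbar et al., $T_{\alpha,\beta}=Rt_\alpha+t_\beta$ and $\Lambda_{\alpha,\beta}=1/L_{\alpha\beta}$, once the misprint $\omega_\beta^2+\omega_\beta^2$ is read as $\omega_\alpha^2+\omega_\beta^2$. Three further points need attention.

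(a) We count each pair in (2.1) once, which is the normalization that produces their constants. Counting both orders replaces $\lambda$ by $2\lambda$.

(b) Our $R$ is the weight between source classes, as in their formulas and proof. Their prose interchanges the labels $R=0$ and $R=1$.

(c) They define $\Lambda$ as the maximum of the $\Lambda_{\alpha,\beta}$, whereas we take the minimum. The two agree for equal masses.

Section A.3 shows that part 1 is false under the other choice in each of (a), (b) and (c).

## 4 Conclusion

Class recovery by SON-regularized OT rests on two comparisons. The lower bound on $\lambda$ ensures that block averaging does not increase the objective. The upper bound ensures that removing misplaced mass decreases it. Both comparisons apply to every plan, so uniqueness needs no separate theory.

## A Proofs of the Main Results

### A.1 Proof of Theorem 3.2

Let $X$ be any plan.

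**Step 1: Averaging does not increase the objective.** Write $\Omega=W+V$, where $W$ collects the pairs inside a class and $V$ the remaining pairs. Both $V$ and the set of plans are convex, and both are invariant under permutations of rows within classes and of columns within classes. The mean of all these permuted copies of $X$ is $\bar X$. Hence $\bar X$ is a plan and $V(\bar X)\le V(X)$. Also $W(\bar X)=0$.

For vectors $a_1,\dots,a_m$ and $b_1,\dots,b_m$, with $\bar b$ the mean of the latter, expansion gives
$$
\sum_i\langle a_i,b_i-\bar b\rangle=\frac1m\sum_{i<k}\langle a_i-a_k,b_i-b_k\rangle. \tag{A.1}
$$
Let $P$ be the orthogonal projection that averages coordinates within classes, so that $X-\bar X=(X-PX)+(PX-PXP)$. In each class, apply (A.1) to the rows of $D$ and $X$, and to the columns of $D$ and $PX$:
$$
\langle D,X-\bar X\rangle=\frac1m\sum_{i<k,\ i\sim k}\Big(\langle d_i-d_k,x_i-x_k\rangle+\langle d^i-d^k,P(x^i-x^k)\rangle\Big).
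$$
By Cauchy–Schwarz, this is at least $-\frac{\Delta\sqrt n}{m}W(X)=-\lambda_0W(X)$. Therefore
$$
F(X)\ge F(\bar X)+(\lambda-\lambda_0)W(X). \tag{A.2}
$$

**Step 2: Misplaced mass costs more than $\delta$ per unit.** Regard $Y_{\alpha\beta}$, for $\alpha\ne\beta$, as a flow from $\alpha$ to $\beta$. The inflow and the outflow at $\alpha$ both equal $\omega_\alpha-Y_{\alpha\alpha}$. The flow is therefore a nonnegative combination of simple loops. Indeed, follow positive edges until a class repeats, subtract the smallest flow on the resulting loop from all its edges, and iterate. Each round preserves the balance and removes an edge.

Applying Definition 1 to each loop gives
$$
\langle D,\bar X-X^0\rangle=\sum_{\alpha\ne\beta}(\bar D_{\alpha\beta}-\bar D_{\alpha\alpha})Y_{\alpha\beta}\ge\delta\operatorname{off}(X), \tag{A.3}
$$
with strict inequality if $\operatorname{off}(X)>0$.

**Step 3: Misplaced mass lowers $\Omega$ by at most $\sqrt m/\Lambda$ per unit.** Two classes $\alpha\neq\beta$ give $m^2$ pairs of rows of $\bar X$, each at distance $m^{-3/2}\|y_\alpha-y_\beta\|$. The same holds for columns, so
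$$
\Omega(\bar X)=\sqrt m\sum_{\alpha<\beta}\left(R\|y_\alpha-y_\beta\|+\|y^\alpha-y^\beta\|\right). \tag{A.4}
$$
Since $c_{\alpha\beta}^2+c_{\beta\alpha}^2=1$, Cauchy–Schwarz on the coordinates $\alpha$ and $\beta$ gives
$$
\|y_\alpha-y_\beta\|\ge c_{\alpha\beta}(Y_{\alpha\alpha}-Y_{\beta\alpha})+c_{\beta\alpha}(Y_{\beta\beta}-Y_{\alpha\beta}), \tag{A.5}
$$
with equality when $X=X^0$. Sum over the pairs and substitute $Y_{\alpha\alpha}=\omega_\alpha-\sum_{\beta\ne\alpha}Y_{\alpha\beta}$:
$$
\sum_{\alpha<\beta}\|y_\alpha-y_\beta\|\ge\sum_\alpha t_\alpha\omega_\alpha-\sum_{\alpha\ne\beta}(t_\alpha+c_{\beta\alpha})Y_{\alpha\beta}.
$$
Adding $R$ times this inequality to the same inequality for $Y^T$ yields
$$
\Omega(X^0)-\Omega(\bar X)\le\sqrt m\sum_{\alpha\ne\beta}L_{\alpha\beta}Y_{\alpha\beta}\le\frac{\sqrt m}{\Lambda}\operatorname{off}(X). \tag{A.6}
$$

**Combining the bounds.** Now let $X$ be a solution. By (A.2), $\bar X$ is also a solution. If $\lambda>\lambda_0$, then (A.2) forces $W(X)=0$, that is, $X=\bar X$. From (A.3) and $F(\bar X)\le F(X^0)$,
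$$
\delta\operatorname{off}(X)\le\langle D,\bar X-X^0\rangle\le\lambda\left(\Omega(X^0)-\Omega(\bar X)\right).
$$
The right side is at most $\lambda\Omega(X^0)$, which by (A.4) is the bound in part 2.

If $\lambda\sqrt m\le\Lambda\delta$, then (A.6) bounds the right side by $\delta\operatorname{off}(X)$. Hence (A.3) is an equality, so $\operatorname{off}(X)=0$ and $\bar X=X^0$. For $\lambda>\lambda_0$ this gives $X=X^0$. This proves part 1. ∎

### A.2 Proof of Theorem 3.1

Suppose that a $K\times K$ matrix $A$ and a number $\varepsilon>0$ satisfy
$$
|D_{ij}-A_{\alpha\beta}|\le\varepsilon\ \text{ on each } C_\alpha\times C_\beta,\qquad
\min_{\alpha\ne\beta}A_{\alpha\beta}-\max_\alpha A_{\alpha\alpha}\ge5K^{3/2}\varepsilon. \tag{A.7}
$$
Then $\Delta\le2\varepsilon$. Since $K\ge2$, for $\alpha\ne\beta$ we also have
$$
\bar D_{\alpha\beta}-\bar D_{\alpha\alpha}\ge(5K^{3/2}-2)\varepsilon>\delta:=4.2K^{3/2}\varepsilon .
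$$
Take $\lambda=2.1\,\varepsilon\sqrt{K/m}$. Then $\lambda>\lambda_0$ and $\lambda\sqrt m=\delta/(2K)\le\Lambda\delta$, so $X^0$ is the unique solution by Theorem 3.2.

In part 1, the triangle inequality gives (A.7) with $A_{\alpha\beta}=\|\theta^s_\alpha-\theta^t_\beta\|$ and $\varepsilon=2\sigma$.

In part 2, fix $i\in C_\alpha$ and $j\in C_\beta$. Put $v=\theta^s_\alpha-\theta^t_\beta$ and $A_{\alpha\beta}=\|v\|^2+2p\sigma^2$. For a standard Gaussian vector $g$,
$$
D_{ij}-A_{\alpha\beta}=2\sqrt2\,\sigma\langle v,g\rangle+2\sigma^2(\|g\|^2-p).
$$
The Gaussian tail bound and the chi-square bound of Laurent and Massart (2000, Lemma 1) give
$$
\Pr\left(|\langle v,g\rangle|>E\sqrt{2u}\right)\le2e^{-u},\qquad
\Pr\left(\left|\|g\|^2-p\right|>2\sqrt{pu}+2u\right)\le2e^{-u}.
$$
Thus (A.7) holds with $\varepsilon=4\sigma(E\sqrt u+\sigma\sqrt{pu}+\sigma u)$, except with probability at most $4n^2e^{-u}=4n^{-13}<n^{-10}$. ∎

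### A.3 Proof of Proposition 3.3 and Counterexamples

By (A.2), the identity in (A.3) and the first inequality in (A.6), every plan satisfies
$$
F(X)-F(X^0)\ge\sum_{\alpha\ne\beta}\left(\bar D_{\alpha\beta}-\bar D_{\alpha\alpha}-\lambda\sqrt m\,L_{\alpha\beta}\right)Y_{\alpha\beta}.
$$
Under (3.1), the loop decomposition makes the right side nonnegative.

Conversely, fix a simple loop $\Gamma$ and a small $s>0$. Form a block-constant plan $X$ from $X^0$ by moving mass $s$ from block $(\alpha,\alpha)$ to block $(\alpha,\beta)$ for every $(\alpha,\beta)\in\Gamma$. The right side of (A.5) is the linearization of the norm at a nonzero vector, so (A.5) and its column version are equalities up to $O(s^2)$. Hence $F(X)-F(X^0)$ equals $s$ times the sum in (3.1), plus $O(s^2)$. Optimality of $X^0$ forces this sum to be nonnegative. ∎

**Points (a) and (b):** Let $D_{ij}=0$ for $i\sim j$ and $D_{ij}=1$ otherwise. Then $\Delta=0$, and every $\delta\in[0,1)$ is admissible. For equal masses, Proposition 3.3 says that $X^0$ is optimal exactly when $\lambda\sqrt m\le\Lambda$. The other choice in (a), or in (b) when no labels are used, would assert recovery on a range twice as long.

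**Point (c):** Keep this cost, and take $K=3$, $R=0$ and masses $(0.3,0.3,0.4)$. Then
$$
L_{12}=\sqrt2+0.6<2.02,\qquad L_{13}+L_{31}=3.6+1/\sqrt2>4.3 .
$$
Choose $\delta=0.99$ and $\lambda\sqrt m=0.48$. The condition with the maximum holds, since $0.48<\delta/L_{12}$. The misprinted denominator makes no difference here, because $\omega_1=\omega_2$. However, the loop $1\to3\to1$ violates (3.1), since $2<0.48\cdot4.3$. So $X^0$ is not optimal.

**Dimension:** In Theorem 3.1(2), take $K=2$ and $m=1$, with source points $a_1,a_2$ and target points $b_1,b_2$. Then
$$
D_{12}+D_{21}-D_{11}-D_{22}=2\langle a_1-a_2,b_1-b_2\rangle.
$$
Fix $\sigma$ and the centers, and let $p\to\infty$. By the central limit theorem, this quantity is negative with probability tending to $1/2$. In that event (3.1) fails for every $\lambda$.

## B Extension of Theorem 3.2

Rahbar et al. also treat a more general model in their appendix. We show that the argument stays short in that model. Nothing above depends on this section.

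Let the source classes $\mathcal S_\alpha$ and the target classes $\mathcal T_\alpha$ have sizes $n_\alpha$ and $m_\alpha$, with totals $N$ and $M$. Allow any symmetric nonnegative kernels and any positive probability vectors $\mu,\nu$. For $\theta>0$, a solution now minimizes
$$
F_\theta(X)=F(X)+\tfrac\theta2\left(\|X\mathbf 1-\mu\|^2+\|X^T\mathbf 1-\nu\|^2\right)\quad\text{over } X\ge0 .
$$
Write $\mu(\mathcal S_\alpha)=\omega_\alpha+\eta_\alpha$ and $\nu(\mathcal T_\alpha)=\omega_\alpha-\eta_\alpha$. Let $X^0$ be the block-constant matrix with block masses $\operatorname{diag}(\omega_\alpha)$. When $X^0$ has marginals $\mu$ and $\nu$, we also allow $\theta=\infty$. This means that the marginals are imposed as constraints and every term containing $\theta$ is omitted.

Put $R_i^\gamma=\sum_{k\in\mathcal S_\gamma}R_{ik}$ and $R^{\alpha\gamma}=\sum_{i\in\mathcal S_\alpha}R_i^\gamma$. For $\alpha\ne\beta$, let $\rho_{\alpha\beta}$ be the distance between a row of $X^0$ in $\mathcal S_\alpha$ and one in $\mathcal S_\beta$, and set
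$$
\kappa_{\alpha\beta}=\frac{R^{\alpha\beta}\omega_\alpha}{n_\alpha m_\alpha\rho_{\alpha\beta}},\qquad
\ell_{\alpha\beta}=\frac1{n_\alpha}\Big(\kappa_{\beta\alpha}+\sum_{\gamma\ne\alpha}\kappa_{\alpha\gamma}\Big).
$$
Define $\ell'_{\alpha\beta}$ in the same way with the two domains exchanged. Finally, let
$$
H_{\alpha\beta}=\bar D_{\alpha\beta}-\tfrac12(\bar D_{\alpha\alpha}+\bar D_{\beta\beta}),\qquad
\Delta_0=2\max|H_{\alpha\beta}|,\qquad
\Delta_1=\tfrac12\left(\Delta_0+\max|\bar D_{\alpha\alpha}|\right).
$$

**Theorem B.1.** *Let $\bar D$ be $\delta$-strongly cyclically monotone. Suppose that, for every $\alpha$ and all distinct $i,k\in\mathcal S_\alpha$,*
$$
\|d_i-d_k\|+\theta\sqrt M\,|\mu_i-\mu_k|+\lambda\sum_{\gamma\ne\alpha}|R_i^\gamma-R_k^\gamma|\le\lambda n_\alpha R_{ik}, \tag{B.1}
$$
*and that the same holds with the domains exchanged. Then the block average of every solution is a solution. Moreover:*

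1. *If $\theta=\infty$ and $\lambda(\ell_{\alpha\beta}+\ell'_{\beta\alpha})\le\delta$ for all $\alpha\ne\beta$, then $X^0$ is a solution.*
2. *Every solution satisfies*
$$
\delta\operatorname{off}(X)\le\lambda\Omega(X^0)+\frac\theta2\sum_\alpha\left(\frac{\eta_\alpha^2}{n_\alpha}+\frac{\eta_\alpha^2}{m_\alpha}\right)+\frac{\Delta_1^2(N+M)}{2\theta}+\frac{\Delta_0}2\|\eta\|_1 .
$$

This is a counterpart of their Theorem A.1. The kernel term in (B.1) and the constants in part 1 differ from the expressions printed there, and we make no claim about those expressions.

*Proof.* As before, let $W$ be the within-class part of $\Omega$. Take the subgradient $G$ of the convex function $F_\theta-\lambda W$ at $\bar X$ in which each norm contributes its normalized argument, or zero if that argument vanishes. These vectors are constant on classes and depend only on the two classes involved. Denote the row vectors among them by $z_{\alpha\gamma}$. For $i,k\in\mathcal S_\alpha$, the column terms cancel in the difference
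$$
g_i-g_k=d_i-d_k-\theta(\mu_i-\mu_k)\mathbf 1+\lambda\sum_{\gamma\ne\alpha}(R_i^\gamma-R_k^\gamma)z_{\alpha\gamma}.
$$
By (B.1), $\|g_i-g_k\|\le\lambda n_\alpha R_{ik}$, and similarly for columns. Applying (A.1) as in Step 1, with $G$ in place of $D$, gives $\langle G,X-\bar X\rangle\ge-\lambda W(X)$. The subgradient inequality now yields $F_\theta(X)\ge F_\theta(\bar X)$.

For part 1, pair each row difference of $\bar X$ with the corresponding normalized row difference of $X^0$. The rows in classes $\alpha\neq\beta$ then contribute to $\Omega(\bar X)$ at least
$$
\kappa_{\alpha\beta}\left(\frac{Y_{\alpha\alpha}}{n_\alpha}-\frac{Y_{\beta\alpha}}{n_\beta}\right)+\kappa_{\beta\alpha}\left(\frac{Y_{\beta\beta}}{n_\beta}-\frac{Y_{\alpha\beta}}{n_\alpha}\right),
$$
with equality at $X^0$. Summing as in Step 3 gives
$$
\Omega(X^0)-\Omega(\bar X)\le\sum_{\alpha\ne\beta}(\ell_{\alpha\beta}+\ell'_{\beta\alpha})Y_{\alpha\beta}.
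$$
Together with (A.3), this forces $\bar X=X^0$ for every solution $X$.

For part 2, write the row sums of $Y$ as $\omega+\eta+u$ and its column sums as $\omega-\eta+v$. When $\theta=\infty$, we have $\eta=u=v=0$. In all cases,
$$
\langle D,\bar X-X^0\rangle=\langle H,Y\rangle+\tfrac12\sum_\alpha\bar D_{\alpha\alpha}(u_\alpha+v_\alpha).
$$
We can balance the flow $Y$ by adding total mass $\frac12\|2\eta+u-v\|_1$, directed from classes with excess inflow to classes with excess outflow. The loop sums of $H$ are those in Definition 1, and $|H_{\alpha\beta}|\le\Delta_0/2$. Step 2, applied to the balanced flow, therefore gives
$$
\langle H,Y\rangle\ge\delta\operatorname{off}(X)-\tfrac{\Delta_0}4\|2\eta+u-v\|_1 .
$$
Consequently,
$$
\langle D,\bar X-X^0\rangle\ge\delta\operatorname{off}(X)-\tfrac{\Delta_0}2\|\eta\|_1-\Delta_1(\|u\|_1+\|v\|_1).
$$
On the other hand, for a solution $X$, the inequalities $F_\theta(\bar X)\le F_\theta(X^0)$ and $\Omega(\bar X)\ge0$ give
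$$
\langle D,\bar X-X^0\rangle\le\lambda\Omega(X^0)+\frac\theta2\sum_\alpha\left(\frac{\eta_\alpha^2-u_\alpha^2}{n_\alpha}+\frac{\eta_\alpha^2-v_\alpha^2}{m_\alpha}\right).
$$
Here the within-class variation of $\mu$ and $\nu$ enters both objective values equally and cancels. Combine the last two displays, and use
$$
\Delta_1|u_\alpha|-\frac{\theta u_\alpha^2}{2n_\alpha}\le\frac{\Delta_1^2n_\alpha}{2\theta},\qquad
\Delta_1|v_\alpha|-\frac{\theta v_\alpha^2}{2m_\alpha}\le\frac{\Delta_1^2m_\alpha}{2\theta}.
$$
This proves part 2. ∎
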